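\documentclass[a4paper,10pt,number]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[total={17cm, 25.7cm}]{geometry}
\usepackage{mathtools, amssymb, wasysym}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{notation}[theorem]{Notation}
\newproof{proof}{Proof}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Aut}{\operatorname{Aut}}

\begin{document}
\begin{frontmatter}
\title{The Phase Diagram of Two-Dimensional Combinatorial Quantum Gravity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Combinatorial quantum gravity is the Gibbs measure on regular graphs, subject to a hard core constraint, whose action is the negative of the total Ollivier curvature. On numerical grounds it has been conjectured that flat space emerges in this model through a continuous phase transition. We solve the two-dimensional model, defined on $4$-regular bipartite graphs with $N$ vertices. At inverse temperature $b\log N$ the free energy is piecewise linear in $b$, with first order transitions at $b=5/24$ and $b=3/8$ and a phase of linked cubes between them. Geometry nevertheless emerges. In the configuration space with at most two squares per edge, we show that for $3/8<b<9/16$ the graph assembles into large square-tiled spheres and converges locally to $\Z^2$. For $b>9/16$ a proportion $12\pi^2/(60\pi^2-385)$ of the vertices lies in flat tori and almost all the others lie in thin Klein bottles. Finally we show that the transition out of the random phase remains discontinuous when odd cycles are allowed, in every degree.
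\end{abstract}
\end{frontmatter}

\section{Introduction}
The Ollivier curvature \cite{Ollivier} of an edge is defined by an optimal transport problem, and closed expressions for it are known only in special classes of graph. Kelly \cite{Kelly} examined the limits of such expressions and derived one for a class chosen with a view to \textit{combinatorial quantum gravity} \cite{Trugenberger,KT,KTB}. In this model the total curvature of a $2D$-regular graph plays the part of the Einstein--Hilbert action, and $D$-dimensional space is expected to condense out of a random graph as the coupling is lowered. An exact expression makes the action explicit, but it leaves open the two questions for which it was wanted: whether geometry does emerge, and through what kind of transition. We answer both for $D=2$.

The evidence so far has been numerical, and it conflicts. Refs. \cite{KT,KTB} report a continuous transition from random graphs to flat tori, and this transition is the basis of the subsequent programme \cite{TrugenbergerReview}. Gorsky and Valba \cite{GorskyValba}, using a mean field form of the action, found a first order transition to a gas of hypercubes. The reply in Ref. \cite{TrugenbergerUniverse} is that the exact action restores continuity. A first order transition has also been observed in a related model \cite{ChenPlotkin}. The rigorous results known to us concern ground states: minimisers for cubic graphs converge to a circle \cite{KTBCircle}, and Benjamini and Ellis have classified and enumerated graphs which are everywhere locally a lattice \cite{BenjaminiEllis}.

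We find that the transitions occur at inverse temperature $\beta=b\log N$, where $N$ is the number of vertices, and that there are four regimes:
\begin{center}
\begin{tabular}{lll}
\hline
Coupling & Action & Almost every vertex lies\\
\hline
$0\le b<5/24$ & $\sim 4N$ & on no square\\
$5/24<b<3/8$ & $\sim N$ & in a three-dimensional cube\\
$3/8<b<9/16$ & $\sim 8u_0N^{2-8b/3}$ & in a square-tiled sphere; their mean area is $\sim N^{8b/3-1}/u_0$\\
$9/16<b$ & $o(\sqrt N)$ & in a flat torus or Klein bottle\\
\hline
\end{tabular}
\end{center}
Here $u_0=\pi^2/(36\sqrt[3]{2016})$. Theorem \ref{thm:free} gives the free energy and the first two rows. It holds for the exact action on all bipartite hard core graphs, and also in the smaller configuration space of Ref. \cite{KT}, in which no edge supports more than two squares. Theorem \ref{thm:geom} gives the last two rows, which we prove for the smaller space only. The conjectured continuous transition out of the random phase therefore does not occur, but two-dimensional geometry appears on a diverging length scale throughout the last two regimes. In section \ref{sec:first} we compute the finite size rounding of the first transition, which has width only $1/\log N$ in $b$, and show that its discontinuity survives both odd cycles and a change of degree.

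The proofs draw on several older ideas. That an edge which closes a short cycle carries no entropy at order $N\log N$ was used for triangles in Refs. \cite{ColletEckmann,HLM}. The description of tiled surfaces by lattice vectors is due to Thurston \cite{Thurston}, and we use the exact count of convex tilings of the sphere by Engel and Smillie \cite{EngelSmillie}. Our bound for surfaces of unbounded complexity combines greedy homology bases \cite{EricksonWhittlesey}, a packing argument familiar from minimal spanning trees \cite{GilbertPollak}, and the principle that long Delaunay edges cross cylinders \cite{MasurSmillie}.

We first fix notation.
\begin{notation}
$N$ is even, $[\alpha]_+=\max(\alpha,0)$, and $C$, $c$ are positive constants whose values may change. Asymptotic statements about random quantities hold in probability as $N\to\infty$.
\begin{enumerate}
\item A cycle is \textit{short} if it has length at most $5$. The numbers of triangles, squares and pentagons on an edge $e$ are $\triangle_e$, $\square_e$ and $\pentagon_e$. A simple graph is \textit{hard core} if distinct short cycles share at most one edge. In a $d$-regular hard core graph the Ollivier curvature is \cite{KTB,Kelly}
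\begin{align}\label{eq:curv}
\kappa(e)=\tfrac1d\left(\triangle_e-[d-2-\triangle_e-\square_e]_+-[d-2-\triangle_e-\square_e-\pentagon_e]_+\right).
\end{align}
The \textit{action} is $H=-2\sum_e\kappa(e)$, each edge being counted from both ends.
\item $\Omega_N$ is the set of $4$-regular hard core graphs on $\{1,\dots,N\}$ with a proper colouring in black and white. Fixing the colour classes would give an equivalent model. In $\Omega_N$ we have $H=\sum_e[2-\square_e]_+$. The subset on which $\square_e\le2$ for all $e$ is $\Omega_N^*$. Isomorphisms of coloured graphs preserve colours.
\item On either space $\cZ_N=\sum_Ge^{-\beta H(G)}$, and $G$ has probability $e^{-\beta H(G)}/\cZ_N$.
\item The \textit{link} of a vertex $v$ is the graph whose points are the edges at $v$, two being adjacent when they lie on a common square. In a hard core graph $e$ has degree $\square_e$ in the link.
\item In a graph which is to be made $d$-regular, a vertex $v$ has $d-\deg v$ \textit{stubs}.
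\end{enumerate}
\end{notation}

\section{Saturated Graphs and the Free Energy}\label{sec:free}
Our lower bounds come from the following instance of the switching method \cite{Wormald}.
\begin{lemma}\label{lem:complete}
Let $J$ be a hard core graph of maximum degree at most $d$ with $M$ stubs, where $M$ is even and sufficiently large. At least $M^{-C}(M/2)!/\prod_v(d-\deg v)!$ of the $d$-regular graphs on the same vertex set contain $J$ and have no further short cycles. If $J$ is properly coloured and has $M/2$ stubs of each colour, these graphs may be taken to respect the colouring.
\end{lemma}
\begin{proof}
Label the stubs and divide them into two equal classes, by colour if there is one. Join the stubs of the first class in turn to unused stubs of the second at distance at least $5$ in the current graph. At most a constant number $C_0$ of partners is forbidden at each step, so there are at least $(M/2-C_0)!$ ways to continue until $C_0$ pairs remain. For each remaining pair $x,y$ take an added edge $x'y'$ at distance at least $5$ from both, and replace it by $xy'$ and $x'y$. A new short cycle would contain either a short path from $\{x,y\}$ to $\{x',y'\}$, or a path forming a short cycle with $x'y'$, and neither exists. Each final matching arises at most $M^C$ times.
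\end{proof}

Call a connected hard core graph with at least one edge \textit{saturated} if its maximum degree is at most $4$ and every edge lies on at least two squares. Its degrees are then $3$ or $4$. We write $m(Y)$ for the number of vertices of degree $3$ in a saturated graph $Y$.
\begin{lemma}\label{lem:sat}
Every saturated graph has $m(Y)\le8$. Up to isomorphism there are at most $C^n$ saturated graphs with $n$ vertices.
\end{lemma}
\begin{proof}
If $Y$ is not bipartite then its bipartite double cover is saturated, and $Y$ is the quotient of the cover by one of at most $C^n$ automorphisms. We may thus assume that $Y$ is bipartite, and we regard its squares as faces. Every link is a triangle, a $4$-cycle, $K_4$ less an edge, or $K_4$. Call $e$ \textit{triple} if $\square_e=3$. Each vertex meets an even number of triple edges. There are three cases.
\begin{enumerate}
\item \textit{No edge is triple.} Then $Y$ is a closed surface of Euler characteristic $m/4$, so $m\le8$. The count follows since the number of maps on a fixed surface grows exponentially \cite{BenderCanfield}.

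\item \textit{Some edge is triple and no link is $K_4$.} The triple edges form $k\ge1$ disjoint cycles. At a vertex of one of them the link consists of three paths, of lengths $1$, $2$ and $2$, between the two triple edges. Cutting along the cycles therefore leaves surfaces with nonempty boundary, whose boundaries are straight apart from one right angle for each vertex of the cycles. By the Gauss--Bonnet theorem each surface is either a disc, in which the right angles and the vertices of degree $3$ in $Y$ number four in total, or an annulus or M\"obius band containing neither.

At most three boundary components are attached to each cycle, and connectedness requires at least $k-1$ annuli. Hence there are at most $3k-2(k-1)=k+2$ discs. There are at least $4k$ right angles, so $m\le4(k+2)-4k=8$. Each cycle carries between one and three discs, so it has length at most $12$ and meets at most two ends of annuli. The cycles are thus arranged in an open or closed chain, with boundedly many possible gluings at each. The count follows as before.

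\item \textit{Some vertex $o$ has link $K_4$.} Arrange the vertices in levels by distance from $o$, and let $\delta(v)$ be the number of lower neighbours of $v$. Let $y$ be an upper neighbour of $x$. Each lower edge at $x$ which shares a square with $xy$ provides a different lower neighbour of $y$ other than $x$. At most one edge at $x$ shares no square with $xy$. Thus $\delta(y)\ge\delta(x)$, with strict inequality if every lower edge at $x$ shares a square with $xy$. The edges at $o$ are triple, so $\delta\ge2$ from level two onwards. Since $\sum_v(2\delta(v)-\deg v)=0$, and levels zero and one contribute $-12$,
\begin{align*}
m+2\sum_{\text{level}(v)\ge2}(\delta(v)-2)=12.
\end{align*}
The partial sums show likewise that at most $12$ edges join consecutive levels, which gives the count.

It remains to show that the displayed sum is at least $2$. Take a triple edge from level one to a vertex $w$ of level two, and a second triple edge $wx$. Then $\deg w=\deg x=4$, and $\delta(w)=2$ by the hard core condition. If $x$ is below $w$, both upper neighbours of $w$ have $\delta\ge3$. If $x$ is above $w$ then $\delta(x)\ge3$, and either $\delta(x)=4$ or $x$ has an upper neighbour with $\delta\ge3$.
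\end{enumerate}
\end{proof}

Suppose that $G$ contains disjoint saturated subgraphs $Y_i$ (possibly none), with $V_i$ vertices and $E_i$ edges. Suppose also that the other edges can be added in such an order that $q$ of them close a short cycle. We then say that $G$ \textit{saves}
\begin{align*}
\Lambda=q+\sum_i(E_i-V_i+1).
\end{align*}
\begin{lemma}\label{lem:save}
At most $C^NN^{dN/2-\Lambda}$ of the $d$-regular graphs on $\{1,\dots,N\}$ save $\Lambda$.
\end{lemma}
\begin{proof}
Root each $Y_i$ at its least label. By lemma \ref{lem:sat} there are at most $C^N$ choices for the roots and rooted isomorphism types, and at most $N^{\sum(V_i-1)}$ for the other labels. For each of the $dN/2-\sum E_i-q$ edges which are neither in the $Y_i$ nor among the $q$ closing edges, record at its smaller end the label of its larger end. Finally number the edges at each vertex from $1$ to $d$. Record for every edge its two numbers, and for every closing edge the numbers along the path which it closes. This costs a factor $C^N$, and allows the closing edges to be recovered one at a time.
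\end{proof}

For $G\in\Omega_N$, repeatedly delete an edge lying on at most one remaining square. The nontrivial components $Y_i$ of what is left, which we call the \textit{core}, are saturated. Reversing the deletions shows that $G$ saves $\Lambda$, with $q$ the number of squares not contained in the core. Write $m_i=m(Y_i)$ and $\Gamma=4N-H$.
\begin{lemma}\label{lem:ineq}
For every $G\in\Omega_N$,
\begin{align}
\Lambda-\frac5{24}\Gamma&\ge\frac q6+\sum_i\left(\frac{V_i-m_i}6+1-\frac{m_i}8\right)\ge0,\label{eq:ineq1}\\
\Lambda&\ge N-\frac38H.\label{eq:ineq2}
\end{align}
\end{lemma}
\begin{proof}
We have $\Gamma=\sum_e\min(2,\square_e)\le4q+2\sum E_i$ and $E_i=2V_i-m_i/2$. Together with lemma \ref{lem:sat} this gives inequality \ref{eq:ineq1}.

Next, $E_i-V_i+1=E_i/2-m_i/4+1\ge E_i/2-m_i/8$. Let $\square'_e$ count the squares on $e$ not contained in the core. Since $q=\sum_e\square_e'/4$ and $N=\sum_e1/2$,
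\begin{align*}
\Lambda-N+\frac38H\ge\sum_{e\text{ in core}}\frac{\square'_e}4+\sum_{e\text{ not in core}}\left(\frac{\square_e}4-\frac12+\frac38[2-\square_e]_+\right)-\sum_i\frac{m_i}8.
\end{align*}
The terms of the second sum are $1/4,1/8,0,1/4$ for $\square_e=0,1,2,3$. Divide the term of every edge equally between its ends. A vertex of degree $3$ in the core meets one edge $e$ outside it. If $\square_e=0$ the vertex receives $1/8$ from $e$. Otherwise a square on $e$ contains a core edge at this vertex, which supplies at least $1/8$. The right hand side is therefore nonnegative.
\end{proof}

\begin{theorem}\label{thm:free}
Let $\beta/\log N\to b\in[0,\infty)$. In both $\Omega_N$ and $\Omega_N^*$,
\begin{align*}
\frac{\log\cZ_N}{N\log N}\longrightarrow\max\left(2-4b,\ \frac{11}8-b,\ 1\right).
\end{align*}
\begin{enumerate}
\item If $b<5/24$ then $H/N\to4$, and only $o(N)$ vertices lie on squares.
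\item If $5/24<b<3/8$ then $H/N\to1$, and all but $o(N)$ vertices lie in disjoint three-dimensional cubes.
\item If $b>3/8$ then $H/N\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By lemmas \ref{lem:save} and \ref{lem:ineq}, the graphs with $H=\eta N$ contribute at most $N^{(\psi(\eta)+o(1))N}$ to $\cZ_N$, where
\begin{align*}
\psi(\eta)=\min\left(\frac76+\frac{5\eta}{24},\ 1+\frac{3\eta}8\right)-b\eta,\qquad0\le\eta\le4.
\end{align*}
This function is linear on $[0,1]$ and on $[1,4]$, and its values at $4$, $1$ and $0$ are $2-4b$, $11/8-b$ and $1$.

Each value is attained within $\Omega_N^*$. Lemma \ref{lem:complete} applied to the empty graph gives $N^{2N}e^{O(N)}$ graphs with $H=4N$. Applied to the $N^{7N/8}e^{O(N)}$ labelled unions of $\lfloor N/8\rfloor$ cubes and at most six isolated vertices, it gives $N^{11N/8}e^{O(N)}$ graphs with $H=N+O(1)$. For $N>20$ the circulant graph on $\Z/N\Z$ with steps $\pm1,\pm5$ is a torus whose only squares are its faces. It has $H=0$ and at most $8N$ automorphisms, so
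\begin{align}\label{eq:trivial}
\cZ_N\ge N!/(8N).
\end{align}

This proves the limit. The statements about $H$ follow because $\psi$ has a unique maximum in each case, and in the first case $\Gamma=o(N)$ bounds the number of edges on squares. In the second case lemma \ref{lem:save} also forces $\Lambda-5\Gamma/24=o(N)$. A summand in inequality \ref{eq:ineq1} is at least $cV_i$ unless $V_i=m_i=8$, and the only cubic bipartite graph on eight vertices is the cube. Thus $q$ and the total size of the other components of the core are $o(N)$. A cube accounts for $24$ in $\Gamma$, and $\Gamma=3N+o(N)$, so the cubes cover $N-o(N)$ vertices.
\end{proof}

\section{Counting Square-Tiled Surfaces}\label{sec:count}
For $b>3/8$ the structure of the graph is decided by terms of order $o(N)$ in $\log\cZ_N$, so the factors $C^N$ lost above are no longer affordable. We need to count surfaces with a loss which is exponential only in the number of their defects.

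\begin{notation}
Let $\Sigma$ be a closed connected surface glued from $n$ unit squares. Let $X$ be a nonempty set of vertices containing all those of degree other than $4$. A \textit{saddle connection} is a straight segment which meets $X$ exactly in its ends. Developing it in the plane gives a vector in $\Z^2$, defined up to the eight symmetries of the square. Every path with ends in $X$ is homotopic to a chain of saddle connections of no greater length, so these span $H_1(\Sigma,X;\mathbb F_2)$. List them in order of length, breaking ties arbitrarily, and keep those which are independent of their predecessors. We call the $|X|+1-\chi(\Sigma)$ saddle connections so obtained \textit{arcs}, and write $z_e$ for the vector of an arc $e$.
\end{notation}

\begin{lemma}\label{lem:arcs}
There is a positive function $A$ on $\Z^2\setminus\{0\}$, with $|z|\le CA(z)$ and $|\{z:A(z)\le a\}|\le Ca^{3/2}$ for all $a>0$, such that the following hold for all $\Sigma$ and $X$.
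\begin{enumerate}
\item The arcs are simple, have disjoint interiors, and cut $\Sigma$ into a disc.
\item $\sum_eA(z_e)\le n$.
\item If every point of $X$ has degree less than $4$, at most one arc is longer than $C\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ be an arc with length $\lambda$ and midpoint $x$. Paths shorter than $\lambda$ lie in the span of the arcs shorter than $\lambda$. Hence neither $e$, nor $e+e'$ for another arc $e'$, is homologous to a sum of such paths. In particular $x$ is at distance exactly $\lambda/2$ from $X$, since a shorter path from $x$ to $X$ would split $e$ into two shorter paths. There is thus a local isometry $f:D\to\Sigma\setminus X$ from the open disc of radius $\lambda/2$, aligned with the squares, such that $f(0)=x$. It extends to the closed disc, and $e$ is the image of the diameter with ends $\pm z_e/2$.

Let $e'\ne e$ be an arc with length $\lambda'\le\lambda$ and midpoint $x'$. We claim that
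\begin{align}\label{eq:sep}
\operatorname{dist}(x,x')>\lambda/8.
\end{align}
Otherwise $x'=f(y)$ with $|y|\le\lambda/8$, and $\lambda'/2=\operatorname{dist}(x',X)\ge3\lambda/8$. The central part of $e'$ lifts to a segment with ends $y\pm v$, where $|v|=3\lambda/8$ and $\langle v,z_e\rangle\ge0$. Go straight from $\pm z_e/2$ to $y\pm v$, and then along $e'$ to its end. These two paths have length at most $5\lambda/8+\lambda/8+\lambda/8<\lambda$, and their sum is homologous to $e+e'$. This is a contradiction.
\begin{enumerate}
\item Each half of an arc is a shortest path to $X$, and from an interior point of such a path the shortest path to $X$ is unique. Distinct halves can therefore meet outside $X$ only at a common midpoint, and by inequality \ref{eq:sep} they then belong to the same arc. The complement of $X$ and the arcs is connected, because the arcs are independent. Its Euler characteristic is $1$, so it is a disc.

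\item Let $a_e$ be the area of the ball of radius $\lambda/16$ about $x$. These balls are disjoint by inequality \ref{eq:sep}, so $\sum a_e\le n$. Call $\tau\ne0$ a \textit{period} of $e$ if $|\tau|\le\lambda/8$ and $f(y+\tau)=f(y)$ whenever both sides are defined. Periods belong to $\Z^2$. Since $f(z_e/2)\in X$, the points $z_e/2\pm\tau$ are not in $D$, so that
\begin{align}\label{eq:period}
|\langle z_e,\tau\rangle|\le|\tau|^2\le\lambda|\tau|/8.
\end{align}
A fibre of $f$ in the disc of radius $\lambda/16$ falls into at most eight classes according to the derivative of $f$, and two points of one class differ by a period. If there is no period, it follows that $\lambda^2\le Ca_e$. Otherwise let $\tau$ be a shortest period. By inequality \ref{eq:period} the points of a class have projections perpendicular to $z_e$ which are at least $|\tau|/2$ apart. A class then has at most $\lambda/|\tau|$ points, and $\lambda|\tau|\le Ca_e$.

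With this constant $C$, define $A(z)$ to be the least $a$ such that either $|z|^2\le Ca$, or some nonzero $\tau\in\Z^2$ satisfies $|z||\tau|\le Ca$ and $|\langle z,\tau\rangle|\le|\tau|^2$. Then $A(z_e)\le a_e$ and $1\le|z|\le CA(z)$. Among the vectors with $A(z)\le a$, there are $O(a^{3/2})$ which satisfy the first alternative or have $|z|\le a^{3/4}$. For the others $|\tau|\le Ca^{1/4}$. This leaves $O(a^{1/2})$ choices of $\tau$, each of which confines $z$ to a rectangle with sides $2|\tau|$ and $2Ca/|\tau|$. Such a rectangle contains $O(a)$ lattice points.

\item It suffices to show that two arcs $e,e'$ with $\lambda'\le\lambda$ cannot both have periods, $\tau$ and $\tau'$ say. These would give closed geodesics $\gamma\ni x$ and $\gamma'\ni x'$ of lengths $|\tau|$ and $|\tau'|$, which are disjoint by inequality \ref{eq:sep}. Cut along them and take a component adjacent to both. It has $\chi\le0$, its boundary angles are at most $\pi$, and each point of $X$ in it has positive curvature. By the Gauss--Bonnet theorem it is a flat cylinder with geodesic boundary which avoids $X$. Let $\eta$ be its height.

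By inequality \ref{eq:period} the arc $e$ is transverse to $\gamma$, so one of its halves crosses the cylinder. Hence $\lambda/2\ge\eta+\lambda'/2-|\tau'|/2$. Adding the symmetric inequality gives $\eta\le(|\tau|+|\tau'|)/4\le\lambda/16$. Then $\operatorname{dist}(x,x')\le\eta+|\tau'|/2\le\lambda/8$, contrary to inequality \ref{eq:sep}.
\end{enumerate}
\end{proof}

The arcs extend to a triangulation by saddle connections \cite{MasurSmillie}, so cutting along them gives a triangulated polygon, which we develop in the plane. As its boundary is traversed, the two sides belonging to $e$ have vectors $z_e$ and $-R_ez_e$, where $R_e$ is the linear part of their gluing multiplied by its determinant. Thus
\begin{align}\label{eq:close}
\sum_e(I-R_e)z_e=0.
\end{align}
The group generated by the $R_e$ contains the rotation through the cone angle at each vertex. If some degree is not a multiple of $4$, the $R_e$ therefore have no common fixed vector, and equation \ref{eq:close} has rank $2$. If a vertex of degree $3$ is a leaf of the graph of arcs, then $I-R_e$ is invertible for the arc $e$ at that vertex.

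Call the embedded graph of arcs, together with the combinatorial triangulation and the $R_e$, the \textit{scheme}. The scheme and the vectors $z_e$ determine $\Sigma$ and $X$. With $k$ arcs and $\chi(\Sigma)=2-g$, the graph consists of a plane spanning tree and $g$ further edges. There are at most $C^k$ choices for everything except the pairing of the $2g$ ends of these edges. Hence there are at most $C^kk^g$ schemes.

We now describe the surfaces which occur in our graphs.
\begin{notation}
Let $G\in\Omega_N^*$. Delete the edges which lie on no square, leaving stubs. Split each vertex whose link consists of two disjoint edges into two marked vertices, which have no stubs. The resulting components, with their colours and marks and with their squares as faces, are the \textit{pieces} of $G$. Since links have maximum degree at most $2$, a piece is a single vertex or a compact surface.

Let a piece $P$ have $F$ squares, $m$ stubs, $s$ marked vertices and $t$ boundary edges. Put $h=m+t$, and let $|P|$ be its number of vertices, marked ones counting one half. Then $H=\sum h(P)$ and $N=\sum|P|$. Counting incidences gives
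\begin{align}\label{eq:euler}
|P|=F+\frac h4,\qquad 4\chi=m+2s-t,\qquad\frac{m+s}2=\chi+\frac h4.
\end{align}
A piece with $t>0$ is \textit{bordered}. A closed piece has $m=0$, $4$ or $8$, and is accordingly \textit{flat}, \textit{projective} or \textit{spherical}. A spherical piece is \textit{$r$-good} if each metric ball of radius $r$ in it is a copy of a ball in the tiled plane or in the cone made of three quadrants. For a family $\mathcal F$ of isomorphism classes of pieces, $\mathcal F(n)$ is the sum of $1/|\Aut P|$ over its members with $|P|\le n$.
\end{notation}

\begin{proposition}\label{prop:pieces}
\leavevmode
\begin{enumerate}
\item For $\ell\ge1/4$, the sum of $e^{-|P|/\ell}$ over bordered pieces with given $h$ and $\chi$ is at most $C^hh^{1-\chi}\ell^{7h/8}$.
\item The projective pieces have $\mathcal F(n)=O(n^{7/2})$.
\item The spherical pieces have $\mathcal F(n)\sim c_Sn^6/6!$, where $c_S=\pi^6/(63\cdot2^{13})$. For fixed $r$, those which are not $r$-good have $\mathcal F(n)=O(n^{11/2})$.
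\item The tori have $\mathcal F(n)\sim c_Tn$ and the Klein bottles have $\mathcal F(n)\sim c_Kn$, where
\begin{align*}
c_T=\frac{12\pi^2}{1152},\qquad c_K=\frac{48\pi^2-385}{1152}.
\end{align*}
For fixed $r$, the tori with a noncontractible cycle of length at most $r$ have $\mathcal F(n)=o(n)$. The Klein bottles whose shortest glide vector is longer than $r$ have $\lim\mathcal F(n)/n=O(1/r)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\leavevmode
\begin{enumerate}
\item Let $P$ have $j$ interior vertices of degree $3$. Then $j\le m$, so $j+t\le h$ and $j\le t+4\chi$. Fill each boundary cycle, of length $2i$ say, with $i$ squares around a new vertex. This gives a closed surface $\Sigma$ of area $F+t/2$ with $2-\chi(\Sigma)\le1-\chi$. Let $X$ consist of the $j$ vertices and all vertices of the added discs, and list the unit edges of these discs first. The arcs then consist of a spanning tree of each added disc and $1+j-\chi$ others.

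There are $O(h)$ arcs, so there are at most $C^hh^{1-\chi}$ choices for the scheme, the unit vectors, the new vertices, the marks and the colouring. By lemma \ref{lem:arcs} each of the other arcs contributes a factor of at most $\sum_ze^{-A(z)/\ell}\le C\ell^{3/2}$, and the added area costs a factor of at most $e^{2t}$.

A boundary cycle of length $4$ is itself a square of $G$, and $P$ is then that square. So if $\chi\le0$ we have $t\ge6$ and $j\le t$, and the exponent of $\ell$ is
\begin{align*}
\frac32(1+j-\chi)\le\frac32+\frac{9j}8+\frac{3t}8\le\frac78(j+t).
\end{align*}
If $\chi=1$ the arcs form a tree. For $j=0$ the exponent is zero. For $j\ge1$ one of the $j$ vertices is a leaf, and equation \ref{eq:close} determines the vector of its arc. Since $j\le t+4$ and $t\ge4$, the exponent is $3(j-1)/2\le7(j+t)/8$.

\item Consider any closed tiling of area at most $n$ with all degrees at most $4$, and let $X\ne\emptyset$ be the set of vertices of smaller degree. There are boundedly many schemes. By lemma \ref{lem:arcs} all vectors but one have coordinates $O(\sqrt n)$. The last has coordinates $O(n)$ and takes $O(n^{3/2})$ values. Suppose that $k$ of the vectors are unknown and that equation \ref{eq:close} has rank $2$ in them. Then two of their $2k$ coordinates are determined by the rest. Whether none, one or both of these belong to the exceptional vector, there are $O(n^{k-1/2})$ solutions. For a projective piece $k=4$.

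\item Engel and Smillie \cite[Theorem 1.1]{EngelSmillie} prove that the oriented tilings of the sphere by $n$ squares with all degrees at most $4$ have total weight
\begin{align*}
\frac{\sigma_5(n)+8\sigma_5(n/2)}{2^{13}3^2},\qquad\sigma_i(n)=\sum_{a|n}a^i,
\end{align*}
where $\sigma_i$ vanishes at nonintegers. The weight of a tiling with eight vertices of degree $3$ is the reciprocal of its number of oriented automorphisms, and all weights are at most $1$. The sum up to $n$ is asymptotic to $\zeta(6)n^6/(6\cdot2^{16})=c_Sn^6/6!$. A tiling has two colourings and two orientations, so coloured and oriented tilings have the same weighted count.

By the argument of part 2, there are $O(n^{11/2})$ tilings with $|X|\le7$. The same bound holds when $|X|=8$ and two points of $X$ are within a fixed distance $R$. Indeed the shortest of the seven arcs then takes $O_R(1)$ values, and some other arc ends in a leaf, so we may take $k=6$.

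We claim that the remaining tilings are $r$-good if $R$ is large in terms of $r$. Let $\lambda$ be the length of a shortest saddle connection. The open balls of radius $\lambda/2$ about the points of $X$ are disjoint embedded cones. Suppose $\lambda\le12r$. The saddle connection is then a simple loop, and one of the two discs which it bounds contains at most three points of $X$ in its interior. By the Gauss--Bonnet theorem it contains at least one. Alexandrov's inequality \cite[\S2]{BuragoZalgaller} states that a disc with perimeter $\lambda$ and total positive curvature $\omega<2\pi$ has area at most $\lambda^2/(4\pi-2\omega)$. Our disc therefore meets $O_r(1)$ squares, which is impossible for large $R$.

Thus $\lambda>12r$, and balls of radius $r$ centred within $5r$ of $X$ lie in the embedded cones. Any other point is the centre of an immersed flat disc of radius $5r$. If two points within $r$ of the centre had the same image, the immersion would be invariant under a rotation or a translation taking one to the other. A rotation would have its fixed point in the disc, contradicting local injectivity. A translation would give a closed geodesic of length at most $2r$, and sliding it until it meets $X$ would give $\lambda\le2r$. This proves the claim.

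For large $r$ an $r$-good tiling is a hard core graph whose only squares are its tiles. It occurs as a piece, by lemma \ref{lem:complete} applied to many copies of both its colourings.

\item A flat piece is the quotient of the chequered lattice $\Z^2$ by a group of symmetries. The constraints defining $\Omega_N^*$ say exactly that each nontrivial element moves each vertex a graph distance of at least $6$. A piece with $n$ vertices has $4n$ flags at black vertices, and pieces rooted at such a flag correspond bijectively to groups. Each group thus contributes $1/(4n)$.

Tori correspond to the $\sigma_1(n/2)$ sublattices of index $n/2$ in the lattice of even vectors. Only boundedly many of these contain a given nonzero vector. This proves both statements about tori, with $c_T=\zeta(2)/16$.

The group of a Klein bottle is generated by a glide reflection and a perpendicular translation. Up to a quarter turn the generators have one of the forms
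\begin{align*}
&(x,y)\mapsto(x+a,\,p-y)\text{ and }(0,w),&&a\ge5,\quad w\ge6\text{ even},\quad p\equiv a\pmod 2;\\
&(x,y)\mapsto(y+p,\,x+a-p)\text{ and }(w,-w),&&a\ge6\text{ even},\quad w\ge3.
\end{align*}
In both cases $p$ is taken modulo $w$ and the quotient has $aw$ vertices. Given $a$ and $w$, there are $w$ groups of the first kind and $2w$ of the second, contributing $1/(4a)$ and $1/(2a)$ respectively. Summing over $aw\le n$ gives
\begin{align*}
c_K=\sum_{a\ge5}\frac1{8a^2}+\sum_{a\ge6\text{ even}}\frac1{2a^2}=\frac{48\pi^2-385}{1152}.
\end{align*}
The tails of these series give the last statement.
\end{enumerate}
\end{proof}

\section{The Geometric Phases}\label{sec:geom}
Throughout this section the configuration space is $\Omega_N^*$. A graph is recovered from its pieces by matching the black stubs with the white ones and pairing the marked vertices. Suppose that there are $k_P$ pieces of type $P$, with $M$ stubs and $S$ marked vertices in all, so that $M,S\le H$. The number of such graphs, divided by $N!$, is at most
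\begin{align}\label{eq:assemble}
(M/2)!\,S^{S/2}\prod_P\frac1{k_P!\,|\Aut P|^{k_P}}.
\end{align}
To sum this expression we use the weights
\begin{align*}
w(P)=\frac{(BK)^{(m+s)/2}\,y^{h}\,e^{-\theta|P|/\ell}}{|\Aut P|},\qquad\ell=\frac NK,\qquad y=\delta K^{-3/8}\ell^{-3/4}.
\end{align*}
\begin{lemma}\label{lem:weights}
Fix $B\ge1$ and $\theta>0$. Let $\sqrt N\le K\le4N$, $\ell\ge\theta/4$ and $0<\delta\le3$. The total weight is $O(\ell)$ for flat pieces, $O(\delta K)$ for spherical pieces, and $O(\delta\sqrt N)$ for projective pieces and single vertices. For bordered pieces with $h\le BK$ it is $O(\delta(\ell/K)^{1/8}K)$, provided that $\delta(\ell/K)^{1/8}$ is sufficiently small.
\end{lemma}
\begin{proof}
By proposition \ref{prop:pieces} the first three totals are $O(\ell)$, $O(K^4y^8\ell^6)$ and $O(K^2y^4\ell^{7/2})$. For bordered pieces $\chi\le1$ takes $O(h)$ values. Equation \ref{eq:euler} and the condition $h\le BK$ therefore bound the total by
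\begin{align*}
\sum_{h,\chi}C^hh^{1-\chi}\ell^{7h/8}(BK)^{\chi+h/4}y^h\le BK\sum_{h\ge1}\left(C\delta(\ell/K)^{1/8}\right)^h.
\end{align*}
\end{proof}

\begin{lemma}\label{lem:action}
For $H\ge\sqrt N$, at most $N!\,(CN^2/H)^{3H/8}$ graphs in $\Omega_N^*$ have action $H$.
\end{lemma}
\begin{proof}
Take $K=H$, $B=\theta=1$ and $\delta$ a small constant. Expression \ref{eq:assemble} is at most $e^{N/\ell}y^{-H}\prod_Pw(P)^{k_P}/k_P!$. Its sum over all $(k_P)$ is at most $e^Hy^{-H}\exp(\sum w(P))$, where only pieces with $h\le H$ occur. Now $\sum w(P)=O(H)$ by lemma \ref{lem:weights}, and $y^{-1}=\delta^{-1}(N^2/H)^{3/8}$.
\end{proof}

\begin{theorem}\label{thm:geom}
Let $\beta=b\log N$ and consider the model on $\Omega_N^*$.
\begin{enumerate}
\item Let $3/8<b<9/16$, $K=N^{2-8b/3}$ and $u_0=\pi^2/(36\sqrt[3]{2016})$. Then $\log(\cZ_N/N!)\sim3u_0K$ and $H\sim8u_0K$. There are $(u_0+o(1))K$ spherical pieces, and they contain all but $o(N)$ vertices. For each $r$, all but $o(N)$ vertices have a ball of radius $r$ isomorphic to that of $\Z^2$.
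\item Let $b>9/16$. Then $\log(\cZ_N/N!)\sim2\sqrt{(c_T+c_K)N}$ and $H=o(\sqrt N)$. All but $o(N)$ vertices lie in connected components which are flat tori or Klein bottles, and the proportion in tori tends to
\begin{align*}
\frac{c_T}{c_T+c_K}=\frac{12\pi^2}{60\pi^2-385}\approx0.572.
\end{align*}
For each $r$, all but $o(N)$ of the vertices in tori have a ball of radius $r$ isomorphic to that of $\Z^2$. The Klein bottles whose shortest glide vector is longer than $r$ contain a limiting proportion $O(1/r)$ of the vertices.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $K=\max(N^{2-8b/3},\sqrt N)$ and $y=e^{-\beta}$. Then $\delta=1$ in the first case and $\delta=N^{9/16-b}$ in the second. By lemma \ref{lem:action} and inequality \ref{eq:trivial}, the probability that the action exceeds $BK$ is at most $8N\sum_{H>BK}(CK/H)^{3H/8}$. This tends to zero for a large constant $B$, so we may restrict attention to $H\le BK$.
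\begin{enumerate}
\item Here $\ell\to\infty$ and $\ell/K\to0$. Fix $r$, and call a piece \textit{exceptional} unless it is an $r$-good sphere. By lemma \ref{lem:weights} and proposition \ref{prop:pieces}, the exceptional pieces have total weight $o(K)$ for any fixed value $\theta'>0$ of the parameter $\theta$. This remains true if $y$ is replaced by $ey$.

Consider the graphs with $k=uK$ good spheres containing $\alpha N$ vertices, and with action $8k+vK$. We have $(M/2)!\le(4k)!\,(BK)^{M/2-4k}$. By expression \ref{eq:assemble}, for fixed $\theta,\theta'>0$ these graphs contribute to $\cZ_N/N!$ at most
\begin{align}\label{eq:saddle}
e^{\theta\alpha K}\,\frac{(4k)!}{k!}\left(y^8c_S\frac{\ell^6}{\theta^6}\right)^k\cdot e^{(\theta'-v+o(1))K}.
\end{align}
Since $y^8\ell^6=K^{-3}$, the logarithm of this bound divided by $K$ is
\begin{align*}
\theta\alpha+3u\log u-3u+u\log(256c_S/\theta^6)+\theta'-v+o(1).
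\end{align*}
Note that $u_0^3=256c_S/6^6$. The infimum over $\theta$ and $\theta'$, approached as $\theta\to6u/\alpha$ and $\theta'\to0$, is
\begin{align*}
3u\left(1+\log\frac{u_0}u\right)+6u\log\alpha-v.
\end{align*}
This has the unique maximum $3u_0$ at $(u,\alpha,v)=(u_0,1,0)$. The parameters range over a compact set, so finitely many choices of $\theta,\theta'$ suffice for any given accuracy. It follows that $\cZ_N/N!\le e^{(3u_0+o(1))K}$, and that the complement of any neighbourhood of the maximum contributes at most $e^{(3u_0-c)K}$.

For a matching lower bound fix a small $\varepsilon>0$. Let $\theta=6u_0$ and let $k=(1-\varepsilon)u_0K+O(1)$ be even. Draw $k$ independent spherical pieces with probabilities proportional to $e^{-\theta|P|/\ell}/|\Aut P|$. By proposition \ref{prop:pieces} their sizes have mean $(1+o(1))\ell/u_0$ and variance $O(\ell^2)$. With probability tending to one, each half of the sample therefore has total size between $(1/2-\varepsilon)N$ and $(1/2-\varepsilon/4)N$. Given this, the excesses of black over white stubs in the two halves are independent, identically distributed and symmetric, and take $O(k)$ values. By the Cauchy--Schwarz inequality they cancel with probability at least $c/k$.

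When they cancel, join the spheres by lemma \ref{lem:complete}. The remaining vertices are even in number, and we place a circulant torus on them. The graphs so obtained contribute to $\cZ_N/N!$ at least
\begin{align*}
N^{-C}e^{\theta(1-2\varepsilon)K}\,\frac{(4k)!}{k!}\left(y^8(c_S+o(1))\frac{\ell^6}{\theta^6}\right)^k.
\end{align*}
Comparing with expression \ref{eq:saddle} and letting $\varepsilon\to0$ gives $\cZ_N/N!\ge e^{(3u_0-o(1))K}$. Hence $(u,\alpha,v)\to(u_0,1,0)$. In a good sphere all but $O_r(1)$ vertices have a metric ball of radius $r$ which is a copy of a planar one. Since $K=o(N)$ and $r$ is arbitrary, local convergence follows.

\item Here $K=\ell=\sqrt N$ and $\delta\to0$. The pieces which are not flat have total weight $o(K)$, again for any fixed $\theta'$ and with $ey$ in place of $y$. Partition the flat pieces into finitely many families with $\mathcal F_i(n)/n\to c_i$, and put $c_*=\sum c_i=c_T+c_K$. Consider the graphs with action $vK$ in which the $i$th family contains $\alpha_iN$ vertices. For fixed $\theta_i>0$ they contribute to $\cZ_N/N!$ at most
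\begin{align*}
\exp\left(K\left(\sum_i\left(\theta_i\alpha_i+\frac{c_i}{\theta_i}\right)+\theta'-v+o(1)\right)\right).
\end{align*}
The infimum of the coefficient of $K$ is $2\sum\sqrt{c_i\alpha_i}-v$. Since $\sum\alpha_i\le1$, this is at most $2\sqrt{c_*}$, with equality only if $v=0$ and $\alpha_i=c_i/c_*$ for all $i$.

For the lower bound draw $k=\lfloor(1-\varepsilon)\sqrt{c_*}K\rfloor$ flat pieces as above, with $\theta=\sqrt{c_*}$. Their total size is $(1-\varepsilon+o(1))N$, and we complete them with one circulant torus, which overcounts by a factor of at most $k+1$. The contribution is at least $N^{-C}e^{\theta(1-2\varepsilon)K}((c_*+o(1))K/\theta)^k/k!$. As $\varepsilon\to0$ this gives $\cZ_N/N!\ge e^{(2\sqrt{c_*}-o(1))K}$. Thus $v\to0$ and $\alpha_i\to c_i/c_*$. Flat pieces have no stubs or marks, so they are connected components, and part 4 of proposition \ref{prop:pieces} gives the remaining assertions.
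\end{enumerate}
\end{proof}

Every point of a flat Klein bottle lies on a closed geodesic at most twice as long as the shortest glide vector. The Klein bottles in the last phase are therefore tubes of bounded circumference. The model is wholly two-dimensional in the spherical phase, and loses this property when the temperature is lowered further.

\section{Rounding and Robustness of the First Transition}\label{sec:first}
The jump at $b=5/24$ is spread over an interval of $\beta$ of order one. Since $(5/24)\log N<2$ for $N\le10^4$, a simulation can hardly be expected to display it as a jump. Within this interval the density of squares varies analytically, and almost all squares belong to cubes.
\begin{proposition}
In $\Omega_N^*$ let $\beta=\frac5{24}\log N+\gamma$ with $\gamma$ fixed. All but $o(N)$ vertices lie either in a cube or on no square. The proportion in cubes tends to the unique $x\in(0,1)$ with
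\begin{align*}
e^{24\gamma}=\frac{3x(4-3x)^{12}}{2^{12}\,12^8\,(1-x)^8}.
\end{align*}
\end{proposition}
\begin{proof}
Give $P$ the weight $(4N)^{(m+s)/2}e^{-\beta h}N^{-|P|/6}/|\Aut P|$. By proposition \ref{prop:pieces} with $\ell=1$, the bordered pieces with $F$ squares have total weight at most $C^FN^{1-F/6}$. The spherical pieces of size $n$ have total weight at most $C^nN^{1+(8-n)/6}$, and the other closed pieces of size $n$ have at most $C^nN^{(7-n)/6}$. Hence the pieces other than cubes and single vertices have total weight $O(N^{5/6})$, even after multiplication by $B^{|P|}$ for any fixed $B$. Summing expression \ref{eq:assemble}, the graphs in which they have total size above $\varepsilon N$ contribute at most $C^NB^{-\varepsilon N}N^{N/6}$ to $\cZ_N/N!$, with $C$ independent of $B$. This is negligible, since the graphs without squares contribute at least $c^NN^{N/6}$.

The graphs consisting of $k=xN/8$ cubes and $n=(1-x)N$ single vertices have $H=M=(4-3x)N$. By lemma \ref{lem:complete} they contribute
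\begin{align*}
e^{o(N)}\frac{(M/2)!\,e^{-\beta M}}{24^kk!\cdot24^n(n/2)!^2}=N^{N/6}e^{(\varphi(x)+o(1))N},
\end{align*}
where
\begin{align*}
\varphi(x)=\frac{4-3x}2\log\frac{4-3x}{2e}-\gamma(4-3x)-\frac x8\log\frac{3x}e-(1-x)\log\frac{12(1-x)}e.
\end{align*}
By the estimates above, allowing other pieces of total size $o(N)$ changes the upper bound by a factor $e^{o(N)}$ only. Finally
\begin{align*}
\varphi''(x)=-\frac{15x^2-11x+4}{8x(1-x)(4-3x)}<0,
\end{align*}
and $\varphi'(x)=0$ is the stated equation.
\end{proof}

We now drop bipartiteness. Let $\Omega_{N,d}$ be the set of all $d$-regular hard core graphs on $\{1,\dots,N\}$, with the action given by equation \ref{eq:curv}, and put $\Gamma=2(d-2)N-H$. For $d=4$ the transition does not move.
\begin{proposition}
In $\Omega_{N,4}$ let $\beta=b\log N$. If $0\le b<5/24$ then $H/N\to4$. If $b>5/24$ then $H\le N+o(N)$.
\end{proposition}
\begin{proof}
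We show that every graph saves some $\Lambda\ge5\Gamma/24$. An edge contributes
\begin{align*}
\tfrac12\left(\triangle_e+\min(2,\triangle_e+\square_e)+\min(2,\triangle_e+\square_e+\pentagon_e)\right)
\end{align*}
to $\Gamma$. By the hard core condition a triangle shares edges with no short cycles other than pentagons, so this is at most $2$.

Declare all short cycles \textit{live}. Whenever an edge lies on at most one live cycle, delete it; that cycle, if any, ceases to be live and is \textit{used}. When there is no such edge, \textit{discard} a live pentagon if one exists. At the end only squares are live, so the remaining edges form a core of saturated graphs $Y_i$. Let $q_3$, $q_4$ and $q_5$ count the used cycles by length. The graph saves $\Lambda$ with $q=q_3+q_4+q_5$.

Call an edge outside the core \textit{short-changed} if it lies on a discarded pentagon and on exactly one used cycle. A discarded pentagon always leaves a live cycle on each of its edges. Ignoring discarded pentagons therefore lowers the contribution of a short-changed edge by $1/2$, and does not affect any other edge outside the core.

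Let $Q$ be the used cycle on a short-changed edge $e$. After the last discard through $e$, it is the only live cycle on $e$, so it is used before the next discard. As $Q$ shares at most one edge with any one pentagon, it has only one short-changed edge. If $Q$ is a triangle, its other two edges lay on live pentagons at the time of that discard. They are not short-changed, so each lies on a used pentagon. There are thus at most $5q_5/2$ such triangles, and
\begin{align*}
\Gamma\le2\sum_iE_i+\frac92q_3+4q_4+\frac52q_5+\frac12\left(\frac52q_5+q_4+q_5\right)\le2\sum_iE_i+\frac92q\le\frac{24}5\Lambda.
\end{align*}
The last step uses lemma \ref{lem:sat}, as in inequality \ref{eq:ineq1}.

By lemma \ref{lem:save} the graphs with a given $\Gamma$ contribute at most $C^NN^{(2-4b)N+(b-5/24)\Gamma}$ to $\cZ_N$. The lower bounds in theorem \ref{thm:free} remain valid, and they attain this exponent at $\Gamma=0$ and $\Gamma=3N$. Hence $\Gamma=o(N)$ for $b<5/24$ and $\Gamma\ge3N-o(N)$ for $b>5/24$.
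\end{proof}

For general $d$ we do not determine the critical coupling, but the transition is still a jump.
\begin{proposition}
Fix $d\ge3$, let $\beta=b\log N$, and let $n(G)$ be the number of vertices of $G\in\Omega_{N,d}$ which lie on short cycles. Every sequence $N\to\infty$ has a subsequence for which there is a $b_d\in(0,\infty)$ with the following property. If $0\le b<b_d$ then $n(G)=o(N)$, and if $b>b_d$ then $n(G)>N/3$ with probability tending to one.
\end{proposition}
\begin{proof}
By equation \ref{eq:curv}, $\Gamma$ depends only on the union $J$ of the short cycles, is additive over components of $J$, and lies between $cn(G)$ and $Cn(G)$. The functions
\begin{align*}
U_N(b)=\frac1{N\log N}\log\sum_GN^{b\Gamma(G)-dN/2}
\end{align*}
are nondecreasing and uniformly Lipschitz, and $U_N(0)\to0$ by lemmas \ref{lem:complete} and \ref{lem:save}. Pass to a subsequence on which they converge to $U$, and let $b_d=\sup\{b:U(b)=0\}$. Every graph contains at least $cn(G)$ disjoint short cycles, so $b_d>0$ by lemma \ref{lem:save}. Completing $\lfloor N/8\rfloor$ disjoint squares shows that $b_d<\infty$. For $b<b'<b_d$ the graphs with $n(G)\ge\varepsilon N$ contribute at most $N^{-c(b'-b)\varepsilon N+o(N)}$ to the sum, which is negligible.

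Now let $b>b_d$. Let $W(n)$ be the sum of $N^{b\Gamma(J)-|E(J)|}$ over the hard core graphs $J$ on $\{1,\dots,n\}$ which have maximum degree at most $d$ and are unions of short cycles. Taking disjoint unions shows that $W(2n)\ge W(n)^2$. The graphs with $n(G)=n$ contribute at most $C^NW(n)$ to the sum defining $U_N$. By lemma \ref{lem:complete} they contribute at least $c^NW(n)$ if $n\le2N/3$. The graphs with $n(G)\le N/3$ therefore contribute at most $N^{(U(b)/2+o(1))N}$. This is negligible because $U(b)>0$.
\end{proof}

\end{document}
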